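\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\RM}{\textsf{RM}$^+$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\gap}{gap}

\title{The exact convergence exponent of regret matching$^+$ with\\ stochastic feedback, in potential games and nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret matching$^+$ (\RM) is a method without stepsize whose guarantees in potential games, and in nonconvex optimization over products of simplices, have so far required exact gradients. It is shown here that one unbiased sample per iteration suffices. If the samples have variance $\sigma^2$, the average Karush--Kuhn--Tucker gap of the first $T$ iterates is $\tO(\sigma^{2/3}T^{-1/6}+T^{-1/2})$. In particular, in every finite potential game, players who run \RM\ against each other's sampled actions drive their average Nash gap to zero almost surely. A lower bound on a $4\times3$ common-payoff game matches both exponents of the noise term. The stochastic complexity of the method is therefore $\varepsilon^{-6}$ up to logarithms, against $\varepsilon^{-4}$ for tuned stochastic gradient ascent. The loss comes from the unequal sizes of the players' regret vectors, and rescaling them to a common norm removes it.
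\end{abstract}

{\small\textbf{Keywords:} regret matching, potential games, stochastic nonconvex optimization, Nash regret, worst-case complexity.}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{problem}
\max_{x\in X}\Phi(x),\qquad X=\Delta_1\times\dots\times\Delta_n,
\end{equation}
where each $\Delta_i$ is a probability simplex, $\Phi$ is smooth but need not be concave, and only random estimates of $\nabla\Phi$ are available. When $\Phi$ is the potential of a finite game, the Karush--Kuhn--Tucker (KKT) points of \eqref{problem} are the Nash equilibria. Randomness is then natural, since a player observes the actions drawn by the others and not their mixed strategies. We study regret matching$^+$ \cite{Tamm}, the variant of regret matching \cite{HM00} that resets negative regrets to zero and is a standard component of solvers for large games.

The behaviour of regret matching in potential games was raised as a question in \cite{MAS,KPT}, while results on empirical frequencies in two-player games appear in \cite{HM03,VZ}. Much has recently been learned for \emph{exact} expected payoffs. Anagnostides et al.\ \cite{ATZ} proved that \RM\ finds an $\varepsilon$-KKT point in $O(\varepsilon^{-4})$ iterations, or $O(\varepsilon^{-8})$ for general objectives and zero initial regrets. Dewasurendra and Jayawardhana \cite{DJ} showed that alternating \RM\ has bounded regret in potential games, which improves the count to $O(\varepsilon^{-2})$. It is shown in \cite{Does} that the Nash gaps of simultaneous \RM\ are square-summable, whereas simultaneous regret matching without resets can stay away from equilibrium. That paper also shows that sampled actions need not settle on a pure equilibrium, so a general guarantee under sampling must concern the mixed strategies.

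These positive results rest on an increase of $\Phi$ at each iteration, up to summable errors. Noise destroys this property even in expectation, because the reset turns zero-mean fluctuations into positive probabilities for inferior actions. To our knowledge, it has remained open whether \RM\ finds approximate equilibria of every potential game from sampled play and, more generally, what its complexity is as a stochastic optimizer.

The theory of other methods does not answer this question. Guarantees under sampling are known for exponential weights and Frank--Wolfe schemes with prescribed stepsizes \cite{HCM,DWY}. The rate $T^{-1/4}$ holds for projected stochastic gradients \cite{DD}, and for adaptive variants whose stepsizes stay within a fixed ratio of each other \cite{AMC}. No such ratio exists for the blocks of \RM. Unrelated adaptive stepsizes on different blocks are treated in \cite{GT}, for unconstrained problems and with a bound that requires the accumulated variance to grow sublinearly.

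We settle the question as follows.
\begin{enumerate}
\item Under bounded variance, unmodified \RM\ has expected average KKT gap $\tO(\sigma^{2/3}T^{-1/6}+T^{-1/2})$, with constants polynomial in the numbers of blocks and actions (Theorem~\ref{thm:upper}). This covers sampled play in every finite potential game, with no genericity condition, inertia, discounting or minibatching (Corollary~\ref{cor:games}).
\item The term $\sigma^{2/3}T^{-1/6}$ is attained by a bilinear objective on two simplices with bounded noise (Theorem~\ref{thm:lower}). With polylogarithmically many simplices, \emph{every} iterate up to time $T$ can have a gap of order at least $T^{-1/6}$ (Corollary~\ref{cor:all}).
\item On one simplex, or when the regret vectors are rescaled to a common norm, the rate improves to $\tO(\sigma^{1/2}T^{-1/4}+T^{-1/2})$ (Theorem~\ref{thm:equal}).
\end{enumerate}

Section~\ref{sec:algo} states the algorithm and Section~\ref{sec:theory} proves the upper bounds. Section~\ref{sec:games} applies them to games, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists what remains open.

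\medskip\noindent
\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $[\cdot]_+$ the componentwise positive part, $[\cdot]_j$ the $j$-th component and $\mathbf 1$ the vector of ones. Inequalities between vectors are componentwise. The letters $C$ and $c$ denote positive absolute constants whose values may change. The symbol $\tO$ hides logarithms and the dependence on all parameters except $T$ and $\sigma\le1$.

\section{The algorithm and its criticality measure}\label{sec:algo}

Let $\Delta_i\subset\mathbb R^{m_i}$ and $m=\max_i m_i$. Define the regret map $G=(G_1,\dots,G_n)$ and the KKT gap by
\[
G_i(x)=\nabla_i\Phi(x)-\ip{\nabla_i\Phi(x),x_i}\mathbf 1,
\qquad
\gap(x)=\max_{i,j}\,[G_i(x)]_j .
\]
Since $\ip{G_i(x),x_i}=0$, the gap is nonnegative, and it vanishes exactly at the KKT points of \eqref{problem}.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2.1: \RM}\\[1ex]
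Choose $x_0\in X$ and $r_0\ge0$, and set $\theta_{0,i}=r_0\,x_{0,i}/\|x_{0,i}\|$ for each $i$. For $t=0,1,\dots$
\begin{enumerate}
\item Obtain an estimate $w_t=(w_{t,1},\dots,w_{t,n})$ of $\nabla\Phi(x_t)$.
\item For every block $i$, set
\begin{align*}
g_{t,i}&=w_{t,i}-\ip{w_{t,i},x_{t,i}}\mathbf 1, &&\text{\small[instantaneous regret]}\\
\theta_{t+1,i}&=[\theta_{t,i}+g_{t,i}]_+, &&\text{\small[accumulation and reset]}\\
x_{t+1,i}&=\theta_{t+1,i}/\|\theta_{t+1,i}\|_1, &&\text{\small[matching]}
\end{align*}
with $x_{t+1,i}=x_{t,i}$ if $\theta_{t+1,i}=0$.
\end{enumerate}}}
\end{center}

\noindent
The usual choice is $r_0=0$. We shall work with the polar variables
\[
r_{t,i}=\|\theta_{t,i}\|,\qquad u_{t,i}=x_{t,i}/\|x_{t,i}\|,\qquad\text{so that}\quad \theta_{t,i}=r_{t,i}u_{t,i}.
\]
The number $1/r_{t,i}$ acts as the stepsize of block $i$. The point $u_t$ lies in the product $S$ of the nonnegative parts of the unit spheres, and $x_t=\pi(u_t)$, where $\pi_i(u)=u_i/\|u_i\|_1$. The identity
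$\|u_i\|_1(\pi_i(u)-\pi_i(v))=u_i-v_i+(\|v_i\|_1-\|u_i\|_1)\pi_i(v)$ and the bound $\|u_i\|_1\ge1$ give
\begin{equation}\label{piLip}
\|\pi(u)-\pi(v)\|\le2\sqrt m\,\|u-v\|\qquad(u,v\in S).
\end{equation}
We write $\E_t$ for the expectation given everything that precedes the drawing of $w_t$.

\section{Convergence analysis}\label{sec:theory}

We make three assumptions.

\begin{assumption}[Range and smoothness]\label{a1}
The function $\Phi$ is continuously differentiable near $X$, $\max_X\Phi-\min_X\Phi\le F$, and $\|G(x)-G(y)\|\le L\|x-y\|$ on $X$ for some $L>0$.
\end{assumption}

\begin{assumption}[Feedback]\label{a2}
The errors $\xi_t=g_t-G(x_t)$ satisfy $\E_t[\xi_t]=0$ and $\E_t\|\xi_t\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Initial scale]\label{a3}
There is a constant $\varsigma>0$ such that $r_0\le\varsigma$ and every $r_{t,i}$ is either zero or at least $\varsigma$.
\end{assumption}

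\noindent
The first holds whenever $\nabla\Phi$ is Lipschitz on $X$, and the second whenever $w_t$ is unbiased with bounded variance. Lemma~\ref{lem:block} shows that the norms $r_{t,i}$ never decrease, so the third holds with $\varsigma=r_0$ if $r_0>0$. It also holds for sampled play with $r_0=0$ (Section~\ref{sec:games}). A small $\varsigma$ costs only logarithmic factors.

\subsection{Inequalities for one block}

Fix an iteration and a block, drop their indices, and mark updated quantities with a prime. The relative growth of the regret norm is
\[
\omega=1-r/r'\quad\text{if } r'>0,\qquad \omega=0\quad\text{if } r'=0 .
\]

\begin{lemma}\label{lem:block}
We have $r^2\le r'^2\le r^2+\|g\|^2$, and
\begin{equation}\label{b1}
\|u'-u\|^2\le2\omega,\qquad \ip{g,x'-x}\ge (r'-r)/\sqrt m .
\end{equation}
Moreover, every unit vector $v\ge0$ satisfies
\begin{align}
\ip{v,u'-u}+\omega&\ge-\|v-u\|\sqrt{2\omega},\label{b2}\\
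r\,\big(\ip{v,u'-u}+\omega\big)&\ge(1-\omega)\ip{v-u,g}.\label{b3}
\end{align}
\end{lemma}

\begin{proof}
We use $\ip{u,g}=0$ and $\theta'\ge\theta+g$. They give $r'\ge\ip{u,\theta'}\ge r$, while $r'^2\le\|\theta+g\|^2=r^2+\|g\|^2$. If $r'=0$, then $r=0$, $g\le0$ and $u'=u$, and all claims hold.

Let now $r'>0$. Then $\ip{u,u'}\ge r/r'=1-\omega$, which is the first part of \eqref{b1}. From $\ip{\theta',\theta+g}=r'^2$ we get $\ip{g,\theta'}\ge r'(r'-r)$, and division by $\|\theta'\|_1\le\sqrt m\,r'$ gives the second part. Inequality \eqref{b2} follows from
\[
\ip{v,u'-u}=\ip{v-u,u'-u}-\tfrac12\|u'-u\|^2 .
\]
Finally, $r'\ip{v,u'}\ge r\ip{v,u}+\ip{v-u,g}$. Multiplying by $1-\omega=r/r'$ and using $\ip{v,u}\le1$ proves \eqref{b3}.
\end{proof}

\noindent
The monotonicity of $r$ and a one-step improvement property are due to \cite{ATZ}, and the comparison of that improvement with the growth of $r$ is the idea of \cite{DJ}. The pair \eqref{b2}--\eqref{b3} is what handles noise: the first inequality does not involve the stepsize, and the second is nearly linear in $g$.

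\subsection{Growth of the regret vectors}

Fix a horizon $T\ge1$ and let
\[
R_t=\max\{\varsigma,r_{t,1},\dots,r_{t,n}\},\qquad \omega_t=\sum_{i=1}^n\omega_{t,i},\qquad \Omega=\sum_{t<T}\omega_t .
\]
These quantities will be compared with the constants
\begin{equation}\label{ellrho}
\ell=n\log\Big(e+\frac{\sqrt T\,(\sqrt{nm}\,(F+L)+\sigma)}{\varsigma}\Big),\qquad
\rho=\varsigma+\sqrt m\,F+m\sigma\sqrt{T\ell}+m^{3/2}L\ell .
\end{equation}
The next proof sets a first-order gain that is linear in $R_T$ against errors that are logarithmic in $R_T$. This technique is used for block-wise AdaGrad methods by Gratton and Toint \cite[Section~3.2]{GT}, and the logarithmic summation is also central in \cite{WWB}.

\begin{lemma}\label{lem:growth}
Under Assumptions~\ref{a1}--\ref{a3},
\[
\E[\Omega]\le C\ell,\qquad \E[R_T]\le C\rho,\qquad \E[R_T\Omega]\le C\rho\ell .
\]
\end{lemma}

\begin{proof}
Each block of a difference of two points of $X$ has zero sum. Integration along a segment therefore gives
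\begin{equation}\label{taylor}
|\Phi(y)-\Phi(x)-\ip{G(x),y-x}|\le\tfrac L2\|y-x\|^2\qquad(x,y\in X).
\end{equation}
Let $y$ be obtained from $x$ by replacing $x_i$ with the $j$-th vertex. Then \eqref{taylor} shows that $|[G_i(x)]_j|\le F+L$. Since $R_{t+1}^2\le R_t^2+\|g_t\|^2$, it follows that $\E[R_T^2]\le\varsigma^2e^{2\ell/n}$, and hence that
\[
\PP\big(\log(R_T/\varsigma)\ge\ell/n+z\big)\le e^{-2z}\qquad(z\ge0).
\]
Each norm leaves zero at most once, and $\omega_{t,i}\le\log(r_{t+1,i}/r_{t,i})$ afterwards. Thus $\Omega\le n(1+\log(R_T/\varsigma))$. As $\ell\ge n$, we obtain $\E[\Omega^k]\le C\ell^k$ for $k=1,2,3$.

By \eqref{piLip} and \eqref{b1}, $\|x_{t+1}-x_t\|^2\le8m\omega_t$. Inserting $G(x_t)=g_t-\xi_t$ in \eqref{taylor} and using \eqref{b1} again yields
\[
\Phi(x_{t+1})-\Phi(x_t)\ge\frac{R_{t+1}-R_t}{\sqrt m}-\|\xi_t\|\sqrt{8m\omega_t}-4mL\omega_t .
\]
With $V=\sum_{t<T}\|\xi_t\|^2$, summation gives
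\[
R_T\le\varsigma+\sqrt m\,F+m\sqrt{8V\Omega}+4m^{3/2}L\Omega .
\]
The last two claims follow, because $\E\sqrt{V\Omega^k}\le\sigma\sqrt{T\,\E[\Omega^k]}$ for $k=1$ and $k=3$.
\end{proof}

\subsection{An envelope of the objective and the global rate}

We now replace $\Phi$ by a Moreau envelope, as Davis and Drusvyatskiy \cite{DD} do for projected stochastic gradients. Ours is taken on the spheres, and its parameter will grow with $T$. Let
\[
\Lambda=2\sqrt m\,L,\qquad K\ge8\max\{\Lambda,\sigma\},\qquad
\Psi(u)=\max_{v\in S}\Big\{\Phi(\pi(v))-\frac K2\|v-u\|^2\Big\}.
\]
The values of $\Psi$ lie between $\min_X\Phi$ and $\max_X\Phi$. Given $u\in S$, let $v$ be the lexicographically smallest maximizer, set $x=\pi(u)$ and $y=\pi(v)$, and define
\[
p_i=K\|v_i-u_i\|,\qquad d_i=\|G_i(x)-G_i(y)\|,\qquad p^2=\sum_ip_i^2,\qquad d^2=\sum_id_i^2 .
\]
The nonnegativity of $u$ and $v$, Assumption~\ref{a1} and \eqref{piLip} imply
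\begin{equation}\label{pd}
p_i\le\sqrt2\,K,\qquad d\le\Lambda p/K\le p/8 .
\end{equation}

\begin{lemma}\label{lem:env}
We have $\gap(x)\le2\sqrt m\,p$ and, for each block $i$,
\begin{equation}\label{align}
K\ip{v_i-u_i,G_i(x)}\ge\tfrac12p_i^2-p_id_i .
\end{equation}
\end{lemma}

\begin{proof}
The vector $v_i$ maximizes $z\mapsto\Phi(z/\|z\|_1,y_{-i})+K\ip{z,u_i}/\|z\|$ over all nonzero $z\ge0$. Its derivatives in the positive coordinate directions are therefore nonpositive at $v_i$. With $c_i=\ip{u_i,v_i}\in[0,1]$, this reads
\[
G_i(y)\le K\|v_i\|_1\,(c_iv_i-u_i).
\]
Every component of the right-hand side is at most $\sqrt m\,p_i$, so $\gap(x)\le\sqrt m\,p+d\le2\sqrt m\,p$. Taking the inner product with $u_i\ge0$ and using $\ip{v_i,G_i(y)}=0$ gives
\[
\ip{v_i-u_i,G_i(y)}\ge K(1-c_i^2)\ge K(1-c_i)=\tfrac K2\|v_i-u_i\|^2 .
\]
Replacing $G_i(y)$ by $G_i(x)$ costs at most $\|v_i-u_i\|d_i$, which proves \eqref{align}.
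\end{proof}

\noindent
The right-hand sides of \eqref{align} have a nonnegative sum. However, \RM\ weights them by the stepsizes $1/r_i$, and a negative term may receive by far the largest weight. We therefore use \eqref{b3} only on blocks where $p_i$ is large, and \eqref{b2} on the others. From now on $p_t$ denotes the value of $p$ at $u_t$, and $a_t=\E_t[\omega_t]$.

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{a1}--\ref{a3}, there are variables $P_t\ge0$, determined before $w_t$ is drawn, such that
\begin{gather}
p_t\le2P_t+8K\sqrt{a_t},\label{pP}\\
\E_t[\Psi(u_{t+1})]-\Psi(u_t)\ge\frac{P_t^2}{16R_t}-13Ka_t-576\,\frac{\Lambda^2}{K^2}R_ta_t .\label{drift}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $t$, and let $a_i=\E_t[\omega_i]$ and $J_i=K\,\E_t\ip{v_i,u_i'-u_i}$. Using $v$ as a candidate in the definition of $\Psi(u')$ shows that the left-hand side of \eqref{drift} is at least $\sum_iJ_i$. From \eqref{b2} and Jensen's inequality,
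\begin{equation}\label{J1}
J_i\ge-p_i\sqrt{2a_i}-Ka_i .
\end{equation}
Since $\xi_i$ is centred and $\omega_i^2\le\omega_i$,
\[
K\,\E_t[(1-\omega_i)\ip{v_i-u_i,\xi_i}]=-K\,\E_t[\omega_i\ip{v_i-u_i,\xi_i}]\ge-\sigma p_i\sqrt{a_i}.
\]
Together with \eqref{b3} and \eqref{align}, this gives
\begin{equation}\label{J2}
r_i(J_i+Ka_i)\ge(1-a_i)\big(\tfrac12p_i^2-p_id_i\big)-\sigma p_i\sqrt{a_i}.
\end{equation}

Let $I=\{i: p_i>4d_i+4K\sqrt{a_i}\}$ and $P^2=\sum_{i\in I}p_i^2$. The triangle inequality gives $p\le P+4d+4K\sqrt a$, and \eqref{pP} follows from $d\le p/8$.

If $i\in I$, then $a_i<1/8$ by \eqref{pd}, $d_i\le p_i/4$ and $\sigma\sqrt{a_i}\le p_i/32$. The right-hand side of \eqref{J2} is then at least $p_i^2/8>0$. Hence $r_i>0$ and $J_i\ge p_i^2/(8R)-Ka_i$. If $i\notin I$, then \eqref{J1} gives $J_i\ge-6d_i\sqrt{a_i}-7Ka_i$. Summing over the blocks,
\[
\sum_iJ_i\ge\frac{P^2}{8R}-6d\sqrt a-7Ka .
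\]
Finally, \eqref{pd}, \eqref{pP} and Young's inequality yield
\[
6d\sqrt a\le12\frac\Lambda KP\sqrt a+48\Lambda a\le\frac{P^2}{16R}+576\frac{\Lambda^2}{K^2}Ra+6Ka ,
\]
and \eqref{drift} follows.
\end{proof}

\noindent
Of the two losses in \eqref{drift}, the first increases with $K$ and the second decreases. They balance when $K$ is of order $R^{1/3}$, and this choice determines the rate.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\ell$ and $\rho$ be given by \eqref{ellrho}. The iterates of \RM\ satisfy
\begin{equation}\label{main}
\E\Big[\Big(\sum_{t<T}\gap(x_t)^2\Big)^{1/2}\Big]
\le C\sqrt{m\rho\,\big(F+\sigma\ell+(\Lambda^2\rho)^{1/3}\ell\big)} .
\end{equation}
In particular,
\[
\frac1T\sum_{t<T}\E[\gap(x_t)]=\tO\big(\sigma^{2/3}T^{-1/6}+T^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
Take $K=8(\Lambda+\sigma)+(\Lambda^2\rho)^{1/3}$. Since $\Lambda\le2\rho$ and $\sigma\le\rho$,
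\begin{equation}\label{Kb}
\Lambda^2\rho/K^2\le K\le C\big(\sigma+(\Lambda^2\rho)^{1/3}\big)\le C\rho .
\end{equation}
We have $\sum_{t<T}\E[a_t]=\E[\Omega]$ and $\sum_{t<T}\E[R_ta_t]\le\E[R_T\Omega]$. Telescoping \eqref{drift} and applying Lemma~\ref{lem:growth} and \eqref{Kb} thus gives
\[
\E\sum_{t<T}P_t^2/R_t\le C(F+K\ell).
\]
As $R_t\le R_T$, the Cauchy--Schwarz inequality yields
\[
\E\Big[\Big(\sum_{t<T}P_t^2\Big)^{1/2}\Big]\le\Big(\E[R_T]\;\E\sum_{t<T}P_t^2/R_t\Big)^{1/2}\le C\sqrt{\rho(F+K\ell)} .
\]
By \eqref{pP}, passing from $P_t$ to $p_t$ doubles this bound and adds at most $8K\sqrt{\E[\Omega]}\le C\sqrt{\rho K\ell}$. Lemma~\ref{lem:env} and \eqref{Kb} now give \eqref{main}. The last statement follows from the Cauchy--Schwarz inequality and $\rho=\tO(1+\sigma\sqrt T)$.
\end{proof}

\noindent
The parameter $K$ occurs only in the proof. The algorithm uses none of $T$, $L$ and $\sigma$.

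\subsection{Equalizing the regret norms}

Define \emph{equalized} \RM\ by taking $r_0=\varsigma>0$ and, after each iteration, multiplying every $\theta_{t+1,i}$ by the scalar that makes its norm equal to the largest of the $n$ norms. This leaves $x_{t+1}$ unchanged and requires the blocks to share one number. For $n=1$ it is the original method.

\begin{theorem}\label{thm:equal}
Under Assumptions~\ref{a1} and \ref{a2}, equalized \RM\ satisfies \eqref{main} with $(\Lambda^2\rho)^{1/3}$ replaced by $\Lambda$. Its expected average gap is therefore $\tO(\sigma^{1/2}T^{-1/4}+T^{-1/2})$.
\end{theorem}

\begin{proof}
Let $r_i'$ and $\omega_i$ refer to the values before rescaling. Then
\[
\omega_i\le\log(R_{t+1}/R_t),\qquad R_{t+1}^2\le R_t^2+\|g_t\|^2,\qquad R_{t+1}-R_t\le\sum_i(r_i'-r_i),
\]
so the proof of Lemma~\ref{lem:growth} still applies. Inequalities \eqref{J1} and \eqref{J2} also hold, now with $r_i=R$ for all $i$.

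If $p>8K\sqrt a$, set $P=p$. Summing \eqref{J2} and using \eqref{pd} gives
\[
R\Big(\sum_iJ_i+Ka\Big)\ge\tfrac12p^2-K^2a-pd-\sigma p\sqrt a\ge\tfrac14p^2 .
\]
Otherwise set $P=0$, and \eqref{J1} gives $\sum_iJ_i\ge-p\sqrt{2a}-Ka\ge-13Ka$. In both cases \eqref{pP} holds, and \eqref{drift} holds without its last term. It remains to repeat the proof of Theorem~\ref{thm:upper} with $K=8(\Lambda+\sigma)$.
\end{proof}

\section{Application to sampled play in potential games}\label{sec:games}

Consider a finite game with utilities $U_i$ in $[0,1]$ and potential $\Phi$, meaning that a change of action by player $i$ alone changes $U_i$ and $\Phi$ by the same amount. Extend these functions multilinearly to $X$. Then $[G_i(x)]_j=U_i(j,x_{-i})-U_i(x)$, so $\gap(x)\le\varepsilon$ says that $x$ is an $\varepsilon$-Nash equilibrium.

In \emph{sampled play}, the players independently draw actions $b_{t,i}\sim x_{t,i}$. Player $i$ then performs Step~2 of \RM\ with $[w_{t,i}]_j=U_i(j,b_{t,-i})$, starting from $r_0=0$.

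\begin{corollary}\label{cor:games}
In every finite potential game and from every $x_0$, sampled play satisfies
\[
\frac1T\sum_{t<T}\E[\gap(x_t)]=O\big(T^{-1/6}\log^{5/6}T\big),
\qquad
\frac1T\sum_{t<T}\gap(x_t)=O\big(T^{-1/6}\log^{2}T\big)\ \text{ a.s.}
\]
If $x_0$ is uniform and all utilities are multiples of $2^{-q}$, the constant in the first bound is polynomial in $n$, $m$ and $q$.
\end{corollary}

\begin{proof}
Any two action profiles are joined by at most $n$ unilateral changes, so we may take $F=n$. Each component of $G$ is $1$-Lipschitz for the norm $\sum_i\|x_i\|_1$, so we may take $L=nm$. The entries of $g_t$ lie in $[-1,1]$ and $\E_t[g_t]=G(x_t)$, so we may take $\sigma^2=nm$.

As long as $\theta_{t,i}=0$, we have $x_{t,i}=x_{0,i}$, and $g_{t,i}$ belongs to a fixed finite set. The first nonzero value of $r_{t,i}$ is thus bounded below, and Assumption~\ref{a3} holds. In the special case of the statement, the entries of these $g_{t,i}$ are multiples of $2^{-q}/m_i$, so $\varsigma=2^{-q}/m$ is valid.

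Now $\ell=O(\log T)$ and $\rho=O(\sqrt{T\log T})$, and \eqref{main} gives the first bound. By Markov's inequality, $\sum_{t<2^k}\gap(x_t)$ exceeds $2^{5k/6}k^2$ with probability $O(k^{-7/6})$. The Borel--Cantelli lemma and the monotonicity of the partial sums give the second bound.
\end{proof}

\noindent
Almost surely, therefore, for every $\varepsilon>0$ the rounds in which $x_t$ is not an $\varepsilon$-Nash equilibrium have density zero.

\section{Sharpness of the rate}\label{sec:lower}

We now show that the loss caused by unequal norms does occur.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,T_0>0$ with the following property. Let $r_0\in[0,1]$, $\sigma\in(0,1]$ and $\sigma^2T\ge T_0$. There exist a $4\times3$ common-payoff game with $F,L\le C$, a starting point, and an unbiased oracle with $\|\xi_t\|\le\sigma$, such that \RM\ satisfies
\[
\PP\big(\gap(x_t)\ge c\,\sigma^{2/3}T^{-1/6}\big)\ge c\qquad\text{for every } t\in[T/2,T].
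\]
\end{theorem}

\noindent
In the construction, player~1 has a large regret norm and moves slowly, while player~2 has a much smaller one. Noise gives a small probability to an inferior action of player~1, and player~2 responds with a much larger displacement. This makes a third action profitable for player~1, who is too slow to exploit it before the disturbance dies out.

\subsection{The game}

The actions of player~1 are called \emph{rest}, \emph{gate}, \emph{probe} and \emph{charge}, the last three having probabilities $\alpha$, $\beta$ and $\chi_1$. Those of player~2 are \emph{rest}, \emph{relay} and \emph{charge}, the last two having probabilities $\gamma$ and $\chi_2$. The common payoff is
\[
\Phi=\alpha(\gamma-h)+\tfrac1{100}\beta(\gamma-h_0)-\kappa\gamma-\eta(\chi_1+\chi_2),
\]
so that
\[
\nabla_1\Phi=\big(0,\ \gamma-h,\ \tfrac1{100}(\gamma-h_0),\ -\eta\big),\qquad
\nabla_2\Phi=\big(0,\ \alpha+\tfrac1{100}\beta-\kappa,\ -\eta\big).
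\]
The parameters are
\begin{gather*}
\eta=\sigma/3,\quad s=\eta/100,\quad \nu=s\sqrt T,\quad \tau=8\lceil\nu^{2/3}\rceil,\quad H=s\sqrt\tau,\quad h=H/\tau,\quad h_0=h/20000,\\
N_1=6\nu,\qquad \delta=H/N_1,\qquad \kappa=\delta/8,\qquad N_2=36\,\delta\tau/h .
\end{gather*}
We may assume that $\nu$ is as large as needed, by the choice of $T_0$. Since $\nu\le\sqrt T$, direct substitution gives
\begin{equation}\label{orders}
h\asymp\sigma^{2/3}T^{-1/6},\qquad 36\,\delta\sqrt T\le N_2\asymp\nu^{1/3},\qquad \frac{\delta s}{h}=O(\nu^{-1/3}),\qquad \frac\delta\eta=O(\nu^{-2/3}),
\end{equation}
with absolute implied constants. Put $\mu_1=h_0/100$ and $\mu_2=\kappa$; both are at most $\eta$.

A player is \emph{at rest} if its rest action is the only one with positive regret. When both are at rest, a noiseless iteration changes nothing. The oracle adds to the gradient only the noises described below, each with an independent fair sign. They are chosen according to the past, and all satisfy $\|\xi_t\|\le\sigma$.

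\subsection{Separating the regret norms}

\begin{lemma}\label{lem:warm}
The starting point and the noise can be chosen so that, with probability at least $1/2$, both players are at rest at time $t_0=\lceil T/4\rceil$ with $N_i\le r_{t_0,i}\le1.1N_i$.
\end{lemma}

\begin{proof}
We keep $\alpha=\beta=\gamma=0$ throughout. The actions of player $i$ other than rest and charge then have payoff at most $-\mu_i$, and the player's mean payoff is $-\eta\chi_i$. Their regrets thus stay at zero in a noiseless iteration if $\eta\chi_i\le\mu_i$.

Start each player with probability $\min\{\mu_1,\mu_2\}/4$ on charge and the remainder on rest. One noiseless iteration clears the regret of charge and brings both players to rest, with $0<r_i\le2$.

While $r_i<N_i$, player $i$ undergoes trials of two iterations. Let $k=\min\{\mu_ir_i/\eta,\ \eta/2\}$, so that $k\le r_i$. In the first iteration, add $\pm(\eta+k)$ to the payoff of charge; the second is noiseless. With the minus sign nothing changes. With the plus sign charge acquires regret $k$, so that $\chi_i=k/(r_i+k)\le1/2$ and $\eta\chi_i\le\mu_i$. The second iteration clears this regret, because $\eta(1-\chi_i)\ge k$. The player is again at rest, and its norm has increased by
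\[
\eta\chi_i\in\big[\min\{\mu_i/2,\ \eta^2/(4N_i)\},\ \mu_i\big].
\]
Hence at most $1+2N_i/\mu_i+4N_i^2/\eta^2$ plus signs are needed, and the final norm is at most $N_i+\mu_i\le1.1N_i$. Now
\[
\frac{4N_1^2}{\eta^2}\le\frac T{64},\qquad \frac{N_1}{\mu_1}=O(\delta T),\qquad \frac{N_2^2}{\eta^2}=O(\nu^{-4/3}T),\qquad \frac{N_2}{\mu_2}=O(\sqrt T).
\]
For large $\nu$, each player thus needs at most $T/32$ plus signs among at least $\lfloor T/8\rfloor-1$ available trials. Chebyshev's inequality concludes the proof.
\end{proof}

\subsection{A repeatable disturbance}

Starting from the state of Lemma~\ref{lem:warm}, divide time into cycles of $D\tau$ iterations, where $D=3\cdot10^7$. Let $A$, $B$ and $Y$ be the regrets of gate, probe and relay. In each cycle, the oracle adds $\zeta=\pm s$ to the payoff of gate until either $A\ge H$ or $\tau$ iterations have elapsed. For the remainder of the cycle, $\zeta=0$.

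\begin{lemma}\label{lem:cycle}
Every cycle completed within $T$ iterations ends with both players at rest. Conditionally on the past, with probability at least $10^{-3}$ it contains $\tau/8$ iterates whose gap is at least $h_0/200$.
\end{lemma}

\begin{proof}
We show by induction on the iteration that both charge regrets stay at zero and that
\begin{equation}\label{inv}
N_i\le\|\theta_i\|_1\le2N_i,\qquad A\le2H,\qquad Y\le18\,\delta\tau,\qquad B\le6H .
\end{equation}

\emph{Increments.} Under \eqref{inv}, we have $\alpha\le2\delta$, $\beta/100\le\delta/16$ and $\gamma\le h/2$. By \eqref{orders}, for large $\nu$,
\[
|\ip{w_1,x_1}|\le2\delta(h+s)+\delta h/16\le5\delta s\le h/200,\qquad |\ip{w_2,x_2}|\le\delta h .
\]
Both are below $\eta$, so the charge regrets remain zero. The increments of $A$, $Y$ and $B$ before the reset satisfy
\begin{align}
&-2h\le g_A-\zeta\le-h/4;\label{gA}\\
&g_Y\le2\delta,\qquad g_Y\le-\delta/32\ \text{ if } A=0,\qquad g_Y\ge\delta/16\ \text{ if } A\ge H/2;\label{gY}\\
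&g_B\le h/100,\qquad g_B\le-h_0/200\ \text{ if } A=Y=0.\label{gB}
\end{align}
Here \eqref{gY} uses $g_Y=(1-\gamma)(\alpha+\beta/100-\kappa)$ and the fact that $A\ge H/2$ implies $\alpha\ge\delta/4$. The last bound in \eqref{gB} uses $g_B=-(1-\beta)h_0/100$ when $A=Y=0$.

\emph{Return to rest.} Count time from the start of the cycle. By \eqref{gA} and the stopping rule for the noise, $A\le H+s\le2H$, and $A=0$ from time $9\tau$ on. By \eqref{gY}, $Y$ can increase only before time $9\tau$. Hence $Y\le18\delta\tau$, and $Y=0$ from time $585\tau$ on. By \eqref{gB}, $B$ can increase only before time $585\tau$. Hence $B\le5.85H$, and $B$ vanishes within $585\cdot40000\,\tau$ further iterations, which is before the cycle ends.

\emph{Norms.} The lower bounds on $\|\theta_i\|_1$ hold because $r_i$ never decreases. For the upper bounds, apply $r'^2\le r^2+\|g\|^2$ without the charge components, which play no role. The three other components of $g_1$ are at most $3s$ in absolute value, and the two other components of $g_2$ have joint norm at most $2\delta$. Over $T$ iterations,
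\[
r_1^2\le1.21N_1^2+27s^2T=(1.4N_1)^2,\qquad r_2^2\le1.21N_2^2+4\delta^2T\le(1.2N_2)^2 .
\]
Thus $\|\theta_1\|_1\le r_1+8H\le2N_1$ and $\|\theta_2\|_1\le\sqrt2\,r_2\le2N_2$. Each of these bounds at a given time uses \eqref{inv} only at earlier times, so the induction is complete.

\emph{The gap.} By the central limit theorem, for large $\tau$ a sum of $\tau$ independent variables $\pm s$ is at least $3s\sqrt\tau=3H$ with probability at least $10^{-3}$. On this event $A$ reaches $H$ by time $\tau$, by \eqref{gA} and because resets only raise $A$. It then stays at least $H/2$ for $\tau/4$ iterations. During the last $\tau/8$ of these, \eqref{gY} gives $Y\ge\delta\tau/128$, so
\[
\gamma\ge\frac{\delta\tau}{256N_2}=\frac h{9216}\ge2h_0 .
\]
The probe component of $G_1$ is then
\[
\tfrac1{100}(1-\beta)(\gamma-h_0)+\alpha(h-\gamma)\ge h_0/200 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
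If the event of Lemma~\ref{lem:warm} fails, the oracle adds no further noise. Otherwise it draws $W$ uniformly from $\{0,\dots,2D\tau-1\}$ and starts the cycles at time $t_0+W$. The trajectory counted from that time is independent of $W$.

Let $t\in[T/2,T]$. For large $\nu$, the variable $t-t_0-W$ is uniform on $2D\tau$ consecutive integers of $[0,T]$, and these contain a whole cycle. By Lemma~\ref{lem:cycle},
\[
\PP\big(\gap(x_t)\ge h_0/200\big)\ge\frac12\cdot10^{-3}\cdot\frac{\tau/8}{2D\tau}.
\]
The result follows from \eqref{orders}.
\end{proof}

\noindent
For $r_0=0$, this instance satisfies Assumption~\ref{a3} with $\log(1/\varsigma)=O(\log T)$. Theorems~\ref{thm:upper} and \ref{thm:lower} therefore match up to logarithms.

The oracle's use of the past is allowed by Assumption~\ref{a2}, and it can be removed at the price of a third block. Give that block the constant payoffs $(0,0,-1)$ and start it on its last action, so that its first two regrets are positive after the initial noiseless iteration. In each later iteration, add $\pm z$ to its first payoff, with an independent fair sign and a small $z>0$ depending on the history and on the current draws for the other blocks. The new ratio of its first two probabilities is strictly increasing in this perturbation. There are finitely many histories of length at most $T$, so the values of $z$ can be chosen to make all these ratios distinct. The history is then a function of $x_t$, and so is the law of $w_t$.

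\subsection{A bound for every iterate}

\begin{corollary}\label{cor:all}
Let $r_0\in[0,1]$ and $T\ge2$. There exist a common-payoff game, a starting point and an unbiased oracle, with $m\le4$, $L\le C$ and $n,F,\sigma^2\le C\log^2T$, such that \RM\ satisfies
\[
\PP\Big(\min_{t\le T}\gap(x_t)\ge c\,T^{-1/6}\Big)\ge\tfrac12 .
\]
\end{corollary}

\begin{proof}
Take $T_0$ to be a power of two. For each $k$ with $T_0\le2^k\le2T$, take $M$ independent copies of the instance of Theorem~\ref{thm:lower} with noise level $1$ and horizon $2^k$, each noiseless after its horizon. Add $M$ single players with payoffs $(0,1)$, who start on their first action and receive noise $\pm2$ on the second. Each of them keeps a gap of $1$ for $T_0$ iterations with probability at least $2^{-T_0}$.

Let $\Phi$ be the sum of all these payoffs. The copies evolve independently, and the gap is the largest of their gaps. For every $t\le T$ there are $M$ copies, each of which has gap at least $cT^{-1/6}$ at time $t$ with probability at least $c$. All of them fail with probability at most $(1-c)^M$. Take $M=\lceil C\log T\rceil$ and apply a union bound over $t$.
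\end{proof}

\section{Conclusions}\label{sec:concl}

Regret matching$^+$ needs no modification to work with stochastic feedback. It finds approximate KKT points of smooth objectives on products of simplices, and approximate Nash equilibria of every finite potential game under sampled play. Under bounded variance, its worst-case complexity is $\varepsilon^{-6}$ up to logarithms. Equalizing the regret norms lowers this to $\tO(\varepsilon^{-4})$.

Several questions are left open. Our upper bounds concern the average and the best iterate, and we do not prove convergence of the last one. The lower bounds use a designed oracle, so the particular noise produced by sampling actions may allow an exponent better than $1/6$. We have also not tried to optimize the dependence on $n$ and $m$, nor treated alternating updates.

\end{document}
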